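\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\alg}[1]{\textbf{#1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\OPT}{OPT}

\title{Wireless Network Delay and the Weighted Capacity of a Random Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
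We consider single-hop link scheduling with independent Bernoulli arrivals, in any interference model where subsets of feasible sets are feasible. We characterize the mean delays that the links can have simultaneously by an off-line quantity, the expected weighted capacity of a random sample of links. For each fixed $\eps>0$, the characterization loses a factor $1-\eps$ in load and turns a delay $W$ into $O(W^2\log^2(2W))$. Neither loss depends on the network or its size. The bounds come from the classical rule that weights each link by the age of its oldest packet. A $\gamma$-approximation for weighted capacity can be used in this rule as a black box, and gives the corresponding bound on average delay at a $\gamma$ fraction of the load. In the SINR model with linear power and a constant margin over noise, this yields a centralized polynomial-time algorithm with constant efficiency and constant average delay in every metric space.
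\end{abstract}

\maketitle

\section{Introduction}

Packets arrive at random at the links of a wireless network, and interference allows only certain sets of links to transmit together. Tassiulas and Ephremides \cite{TE} determined the arrival rates for which the queues can be kept stable: up to the boundary, they are the convex combinations of feasible sets. Their theorem holds for any interference model, but it does not determine how long packets wait. The general delay bounds that accompany it grow with the number $n$ of links.

\'Asgeirsson, Halld\'orsson and Mitra \cite{AHM} proposed to derive guarantees for such stochastic systems from off-line algorithmic results. In the physical (SINR) model, they collect arrivals into batches and give each batch to a static scheduling algorithm. Kesselheim \cite{Kes} developed a similar transformation. A batch must be long enough to behave typically at every link at once, so the delay again grows with $n$, even when all interference is local. The analysis also needs a linear measure of interference, and it gives up a large part of the throughput region.

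This leaves a basic question about the connection between the two settings. \emph{Which off-line property of a network determines the delay that can be achieved in it?}

We answer this question for all interference models at once. Draw a random set of links, including each link roughly when it would receive a packet in $D$ slots. Ask whether, for every choice of link weights, the heaviest feasible subset of the sample weighs on average as much as one slot of arrivals. Up to a small change in load, this is easily seen to be necessary for a delay of order $D$. We show that it is also sufficient, for a delay of roughly $D^2$, and that the exponent $2$ cannot be lowered. The parameter $D$ may differ from link to link, and the delay of each link is then bounded in terms of its own parameter alone.

The algorithm is a familiar one: in each slot, find a heavy feasible set, weighting links by the ages of their oldest packets. The difficulty is in the analysis. The hypothesis concerns independent samples, while the waiting packets are precisely those that the algorithm has so far declined to send, and they can be strongly dependent. We show how to extract an independent sample from them, with no union bound over the links.

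Sections \ref{sec:model} and \ref{sec:results} give the model, the results and the related work. Section \ref{sec:main} analyzes the algorithm. Section \ref{sec:ext} derives the characterization and applies it to the SINR model.

\section{Model and Preliminaries}
\label{sec:model}

\subsubsection*{Interference}
A \emph{network} is a set $L$ of $n$ links with a family of \emph{feasible} subsets. We assume only that single links are feasible and that subsets of feasible sets are feasible. For weights $w\ge0$ on the links, the \emph{weighted capacity} $\capa_w(R)$ is the largest weight of a feasible subset of $R\subseteq L$. For $0<\gamma\le1$, a \emph{$\gamma$-approximation} is an algorithm that, given $w$, returns a feasible set of expected weight at least $\gamma\capa_w(L)$.

In the SINR model, a link $v$ has a sender $s_v$ and a receiver $r_v$ in a metric space, a length $\ell_v=d(s_v,r_v)$ and a power $P_v$. Given constants $\alpha>0$, $\beta\ge1$ and noise $N_0\ge0$, a set $S$ is feasible if
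\[
 \frac{P_v}{\ell_v^\alpha}\ \ge\ \beta\Big(N_0+\sum_{u\in S\setminus\{v\}}\frac{P_u}{d(s_u,r_v)^\alpha}\Big)\qquad\text{for all }v\in S .
\]
Power is \emph{linear} if $P_v$ is proportional to $\ell_v^\alpha$. It is \emph{length-monotone and sub-linear} if $P_v$ is non-decreasing and $P_v/\ell_v^\alpha$ is non-increasing in $\ell_v$.

\subsubsection*{Arrivals and delay}
The system starts empty. In each slot, link $l$ receives a packet with probability $\lambda_l>0$, independently across links and slots. A feasible set is then chosen, and each of its links may send one packet. An \emph{online} algorithm sees only the arrivals so far, while a \emph{clairvoyant} one sees all arrivals in advance.

Let $Q_t$ be the set of packets waiting just after the arrivals of slot $t$, and let $Q_t(l)$ be those at link $l$. We write $w(Q_t)=\sum_l w_l|Q_t(l)|$. A packet has \emph{age} $1$ in the slot of its arrival, and its \emph{delay} is its age when it is sent. In accordance with Little's law, mean delays are defined through queue lengths.

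\begin{defn}
The \textbf{delay of link} $l$ and the \textbf{average delay} are, respectively,
\[
 W_l=\limsup_{T\to\infty}\frac{1}{\lambda_lT}\sum_{t\le T}\Ex|Q_t(l)|
 \qquad\text{and}\qquad
 \limsup_{T\to\infty}\frac{1}{T\sum_l\lambda_l}\sum_{t\le T}\Ex|Q_t| .
\]
\end{defn}

The \emph{throughput region} $\Lambda$ consists of the positive vectors in the convex hull of the indicator vectors of feasible sets. A guarantee holds at \emph{efficiency} $\gamma$ if it holds for all $\lambda\in\gamma\Lambda$.

\subsubsection*{Random samples}
For $x\ge0$, let $R(x)$ contain each link $l$ independently with probability $1-e^{-x_l}$. This is the support of $\Poi(x)$, a vector of independent Poisson variables with means $x_l$. Products of vectors such as $D\sigma$ are taken coordinatewise.

\begin{defn}
For a vector $D$ with all $D_l\ge1$, the \textbf{sampled region} is
\[
 \Lambda_D=\big\{\sigma\in(0,1]^L:\ \Ex\capa_w(R(D\sigma))\ge w\cdot\sigma\ \text{ for all } w\ge0\big\}.
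\]
A scalar $D$ stands for the constant vector.
\end{defn}

Equivalently, $\sigma\in\Lambda_D$ if some randomized \emph{selection rule} picks a feasible $I\subseteq R(D\sigma)$ with
\begin{equation}
\label{eq:rule}
 \Pro(l\in I)=\sigma_l\qquad\text{for all } l .
\end{equation}
Indeed, the marginal vectors of all rules form a compact, convex, downward closed set, whose support function at $w\ge0$ is $\Ex\capa_w(R(D\sigma))$. In particular, $\Lambda_D\subseteq\Lambda$.

\section{Results and related work}
\label{sec:results}

Throughout, $0<\eps\le1/2$. Our first result characterizes delay link by link.

\begin{theorem}
\label{thm:char}
The following hold in every network.
\begin{enumerate}
\item[(a)] If some algorithm, even a clairvoyant one, has finite link delays $W_l$ at rates $\lambda$, then $(1-\eps)\lambda\in\Lambda_D$ for $D_l=20W_l/\eps$.
\item[(b)] If $\sigma\in\Lambda_D$, then at rates $(1-\eps)\sigma$ some online algorithm has
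\[
 W_l\le \eps^{-O(1/\eps)}\,D_l^2\log^2(2D_l)\qquad\text{for all links $l$ simultaneously.}
\]
\end{enumerate}
\end{theorem}

Part (b) rests on the algorithm \alg{Oldest}$(w,\calA)$ of Section \ref{sec:main}. It calls a weighted capacity algorithm $\calA$ once per slot, and needs to know neither the rates nor $D$ nor $\eps$.

\begin{theorem}
\label{thm:alg}
Let $\calA$ be a $\gamma$-approximation, let $w>0$, and let $\lambda=(1-\eps)\gamma\sigma$ with $\sigma\in\Lambda_D$. Then \alg{Oldest}$(w,\calA)$ satisfies, for every $T$,
\[
 \frac1T\sum_{t\le T}\Ex\, w(Q_t)\le\sum_l w_l\lambda_lF_l,
 \qquad\text{where}\quad
 F_l=\frac{CKD_l^2}{\gamma\eps^6}\log^2\frac{KD_l}{\gamma\eps}.
\]
Here $C$ is an absolute constant and $K=\eps^{-O(1/\eps)}$ depends only on $\eps$. If all $w_l$ are equal, one can take $K=1$.
\end{theorem}

Two consequences are immediate. The first identifies exactly how much of the throughput region is compatible with size-independent delay. The second compares one fixed algorithm with all others.

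\begin{corollary}
For any class of networks, the following two numbers are equal:
\begin{itemize}
\item the supremum of the efficiencies at which all link delays can be bounded by one constant throughout the class;
\item the supremum of the $\gamma$ for which there is a constant $D$ with $\gamma\Lambda\subseteq\Lambda_D$ throughout the class.
\end{itemize}
\end{corollary}

\begin{corollary}
Suppose that some clairvoyant algorithm has delay at most $W$ on every link at rates $\lambda$. Then \alg{Oldest}, with equal weights and a $\gamma$-approximation, has average delay at most $(\gamma\eps)^{-O(1)}W^2\log^2(2W)$ at rates $(1-\eps)\gamma\lambda$.
\end{corollary}

For the SINR model we obtain the following, with constants that may depend on $\alpha$ and $\beta$.

\begin{theorem}
\label{thm:sinr}
Consider SINR networks in arbitrary metric spaces with $P_v/\ell_v^\alpha\ge2\beta N_0$ for all links $v$.
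\begin{enumerate}
\item[(a)] With linear power, delay $O(1)$ on every link is achievable at efficiency $\Omega(1)$. Average delay $O(1)$ is achievable at efficiency $\Omega(1)$ in randomized polynomial time per slot.
\item[(b)] With any length-monotone, sub-linear power, average delay $O(1)$ is achievable at efficiency $\Omega(1/\log n)$.
\item[(c)] For every large even $n$, there is a noiseless network of $n$ unit-length links with equal powers, and a vector $x\in\Lambda$, such that $0.9x\in\Lambda_D$ for $D=O(\sqrt n)$. For each fixed $\gamma\in(1/2,1)$, every algorithm has average delay $\Omega(n)$ at rates $\gamma x$.
\end{enumerate}
\end{theorem}

Part (c) shows that the exponent $2$ in Thms.~\ref{thm:char}(b) and \ref{thm:alg} is optimal, and that the efficiency in part (a) cannot exceed $1/2$.

Our algorithms are centralized, except to the extent that $\calA$ is distributed. The algorithm of Thm.~\ref{thm:char}(b) solves weighted capacity exactly, and it draws $w$ from a distribution that depends on the rates and is only shown to exist. Thm.~\ref{thm:sinr}(b) also uses exact weighted capacity. We have not optimized the dependence on $\eps$.

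The closest work in the SINR model is that of \cite{AHM} and \cite{Kes}. Both give distributed algorithms of efficiency $\Omega(1/\log^2n)$ for length-monotone, sub-linear power, using batches of polylogarithmic length. For linear power, constant efficiency is achieved with polylogarithmic delay in \cite{Kes}. It is also achieved in \cite{CISS} by random access, where a packet at link $l$ waits $\Omega(1/\lambda_l)$ slots in expectation.

Size-independent delay is known for particular structures, such as a downlink with on/off channels \cite{Neely} and geometric conflict graphs \cite{JS}. Input-queued switches have been studied in depth, with much better dependence on $\eps$ than ours \cite{NMC,XZ,AW}. For general networks, Shah, Walton and Zhong \cite{SWZ} bound the total queue length by a term proportional to the number of constraints defining $\Lambda$, plus a term polynomial in $n$. Shah, Tse and Tsitsiklis \cite{STT} show that low delay can be computationally hard to achieve. We know of no earlier published characterization of size-independent delay for general networks.

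Scheduling by age is the oldest-cell-first rule of McKeown et al.~\cite{MMAW}; our contribution is its analysis. The selection rules in Eqn.~\ref{eq:rule} are the contention resolution schemes of Chekuri, Vondr\'ak and Zenklusen \cite{CVZ}, who also established their duality with weighted inequalities. Our theorems turn any such scheme into a queueing guarantee. The proofs adapt several classical devices: the entropy chain rule as used by Marton \cite{Marton}, the time change of a point process into a Poisson process \cite{Bremaud}, Hoeffding's treatment of $U$-statistics through independent blocks \cite{Hoeffding}, and the shifting technique \cite{HMa}.

\section{Main Algorithm}
\label{sec:main}

\begin{algorithm}
\caption{Oldest($w$, $\calA$)}
\begin{algorithmic}[1]
\FOR{$t\leftarrow1,2,\ldots$}
 \STATE Let $g_l$ be the age of the oldest packet at link $l$, or $0$ if there is none
 \STATE Run $\calA$ with link weights $w_lg_l$ to obtain a feasible set $S$
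 \STATE Each link of $S$ with a non-empty queue sends its oldest packet
\ENDFOR
\end{algorithmic}
\end{algorithm}

Give a packet of age $a$ at link $l$ the \emph{value} $w_la$. Let $\OPT_t$ be the largest total value that could be sent in slot $t$. Fix $T$ and put $\calQ=\sum_{t\le T}\Ex\,w(Q_t)$. A packet sent at age $a$ has been counted in $a$ of the sets $Q_t$. Hence the expected value sent by time $T$ is at most $\calQ$, and
\begin{equation}
\label{eq:upper}
 \gamma\sum_{t\le T}\Ex\OPT_t\le\calQ .
\end{equation}

We will prove a nearly opposite inequality by exhibiting a valuable feasible set among the waiting packets. We inspect a small random fraction of these packets, embed a part of them in a $\Poi(D\sigma)$ sample, and apply the selection rule. Two things have to be controlled. The inspected packets must reveal little about the other arrivals, and the selection rule must not be biased against the packets that happen to be waiting.

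\subsection{Two sampling lemmas}

The first lemma says that a few bits of side information can raise the conditional arrival rates only slightly.

\begin{lemma}
\label{lem:leak}
Let $X_1,\dots,X_r$ be independent Bernoulli variables with means $\lambda_e\in(0,1)$, jointly independent of a $\sigma$-field $\calG$. Let $Y_e\le X_e$ be arbitrary $\{0,1\}$-valued variables, and let $p_e=\Pro(X_e=1\mid\calG,X_{<e},Y_{<e})$. For $w_1\ge\dots\ge w_r\ge0$ and $\delta,\theta_e\in(0,1]$,
\[
 \sum_e w_e\,\Ex\big(p_e-(1+\delta)\lambda_e\big)^+\le\frac2\delta\sum_e w_e\Big(\Ex Y_e\cdot\ln\frac1{\theta_e}+\theta_e\lambda_e\Big).
\]
\end{lemma}

\begin{proof}
Let $H$ denote entropy and $\kl$ the binary relative entropy. For every $j$, the chain rule gives
\[
 \sum_{e\le j}H(X_e)=H(X_{\le j}\mid\calG)\le H(X_{\le j},Y_{\le j}\mid\calG)
 \le\sum_{e\le j}\big(H(X_e\mid\calG,X_{<e},Y_{<e})+H(Y_e\mid X_e)\big).
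\]
That is, $\sum_{e\le j}\Ex\kl(p_e,\lambda_e)\le\sum_{e\le j}H(Y_e\mid X_e)$. Since the weights are non-increasing, summation by parts yields
\[
 \sum_ew_e\,\Ex\kl(p_e,\lambda_e)\le\sum_ew_eH(Y_e\mid X_e).
\]
A bit with mean $z$ has entropy at most $z\ln(1/z)+z\le z\ln(1/\theta)+\theta$. Taking $z=\Ex Y_e/\lambda_e$ gives $H(Y_e\mid X_e)\le\Ex Y_e\cdot\ln(1/\theta_e)+\theta_e\lambda_e$.

Finally, $\kl(p,\lambda)\ge p\ln(p/\lambda)-p+\lambda$. The right side is non-negative and convex in $p$, and has slope $\ln(1+\delta)\ge\delta/2$ at $p=(1+\delta)\lambda$. It is therefore at least $\frac\delta2(p-(1+\delta)\lambda)^+$.
\end{proof}

For the second lemma, let $\sigma\in\Lambda_D$ and consider \emph{positions} $e=1,\dots,r$, each belonging to a link $l(e)$. Let $\calF_1\subseteq\dots\subseteq\calF_{r+1}$ be $\sigma$-fields, let $Y_e\in\{0,1\}$ be $\calF_{e+1}$-measurable, and put $y_e=\Pro(Y_e=1\mid\calF_e)$. We are given $\calF_e$-measurable \emph{sampling rates} $c_e$ and constants $\bar c_e$ with
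\[
 0\le c_e\le\min\{y_e,\bar c_e\}\qquad\text{and}\qquad\sum_{e:\,l(e)=l}c_e\le D_l\sigma_l\quad\text{for all }l.
\]
Let $Z_e=c_eY_e/y_e$, with $Z_e=0$ if $y_e=0$. Note that $\Ex Z_e=\Ex c_e$.

\begin{lemma}
\label{lem:sample}
Using additional randomness, one can choose a set $J\subseteq\{e:Y_e=1\}$ whose links are distinct and form a feasible set, with the following property. Let $e\le s$ be positions, let $l=l(e)$, and let $k\ge1$ be an integer with $kc_{e'}\le y_{e'}$ for all $e'\le s$. Then, for $0<\delta<1$, $\tau\ge6/D_l$ and $B\in\calF_{s+1}$,
\begin{align}
 \Pro(e\in J)&\ge\frac{1-\delta}{D_l}\Big(\Ex c_e-\bar c_e\exp\Big(-\frac{\delta^2k}{2D_l}\Big)\Big),\label{eq:lowtail}\\
 \Pro(\{e\in J\}\cap B)&\le\tau\,\Ex(Z_e\mathbf 1_B)+\bar c_e\,2^{-k\tau}.\label{eq:hightail}
\end{align}
\end{lemma}

\begin{proof}
We use the following fact. Suppose that finitely many counts are revealed in turn, each to be added to a prescribed coordinate of a vector. Suppose that, given the past, each count is Poisson with a mean determined by the past, and that the means for each coordinate add up to a deterministic budget. Then at every stage, given the past, the totals still to be added are independent Poisson variables whose means are the unspent budgets. This follows by backward induction, since the budgets left after a count are known before it is revealed.

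\emph{The construction.} Given $\calF_{r+1}$, place $N_e$ points at each position $e$, independently, as follows. If $Y_e=0$, then $N_e=0$. If $Y_e=1$, then $N_e$ takes each value $i\ge1$ with probability $\Pro(\Poi(c_e)=i)/y_e$, and is $0$ otherwise. This is possible because $1-\exp(-c_e)\le y_e$. Given $\calF_e$ and the earlier counts, $N_e$ has law $\Poi(c_e)$.

At the end, give each link $l$ a Poisson number of dummy points, with mean equal to the unspent part of $D_l\sigma_l$. By the fact above, the vector $N$ of link totals has law $\Poi(D\sigma)$. Apply the rule of Eqn.~\ref{eq:rule} to its support. For each selected link choose one of its points uniformly, and let $J$ consist of the positions of the chosen non-dummy points.

For a count vector $z$, let $f_l(z)\in[0,1]$ be the probability that a given point of $l$ is chosen when the totals are $z+\mathbf 1_l$. The Poisson identity $\Ex[N(l)f_l(N-\mathbf 1_l)]=D_l\sigma_l\,\Ex f_l(N)$ and Eqn.~\ref{eq:rule} show that
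\begin{equation}
\label{eq:mean}
 \Ex f_l(\Poi(D\sigma))=1/D_l .
\end{equation}

\emph{The conditional probability of selection.} Condition on $\calF_{s+1}$. The counts up to $s$ are then independent. The remaining points, dummies included, form an independent $\Poi(b)$ vector, where $b$ is the vector of budgets left after $s$. Also, $i\,\Pro(N_e=i\mid\calF_{s+1})=Z_e\Pro(\Poi(c_e)=i-1)$ for $i\ge1$. Hence
\begin{equation}
\label{eq:palm}
 \Pro(e\in J\mid\calF_{s+1})=\Ex\big(N_ef_l(N-\mathbf 1_l)\mid\calF_{s+1}\big)=Z_e\Phi,
 \qquad \Phi:=\Ex\big(f_l(N')\mid\calF_{s+1}\big).
\end{equation}
Here $N'$ is the vector of totals formed from the counts $N_{e'}$ with $e'\le s$ and $e'\ne e$, a fresh $\Poi(c_e)$ count at $e$, and a fresh $\Poi(b)$ vector.

\emph{Concentration of $\Phi$.} Let $M=Y_e/y_e$, with $M=1$ if $y_e=0$, and let $\Pro'$ be the measure with density $M$. The variable $M$ is $\calF_{e+1}$-measurable and $\Ex(M\mid\calF_e)=1$. Thus $\Pro'(Y_{e'}=1\mid\calF_{e'})=y_{e'}$ for all $e'\neq e$.

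Under $\Pro'$ we build $k$ versions $N^1,\dots,N^k$ of $N'$ together. At a position $e'\le s$ other than $e$, the $k$-tuple of counts is zero if $Y_{e'}=0$. If $Y_{e'}=1$, it takes each non-zero value with $1/y_{e'}$ times the probability that $k$ independent $\Poi(c_{e'})$ variables take that value. This is possible because $kc_{e'}\le y_{e'}$. All the fresh Poisson variables are drawn independently.

Given $\calF_{s+1}$, each $N^i$ has the conditional law of $N'$. Unconditionally, the fact above shows that $N^1,\dots,N^k$ are independent $\Poi(D\sigma)$ vectors. So $\Phi=\Ex'(\bar f\mid\calF_{s+1})$, where $\bar f=\frac1k\sum_if_l(N^i)$. By Eqn.~\ref{eq:mean}, $\bar f$ is an average of $k$ independent $[0,1]$-valued variables of mean $1/D_l$. Since $Z_e\le\bar c_eM$, Jensen's inequality gives
\[
 \Ex\big(Z_e\varphi(\Phi)\big)\le\bar c_e\,\Ex'\varphi(\bar f)\qquad\text{for every convex }\varphi\ge0 .
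\]

Put $\mu=(1-\delta)/D_l$. The Chernoff--Hoeffding bounds \cite[Thm.~1.1]{DP} give $\Ex'(\mu-\bar f)^+\le\mu\exp(-\delta^2k/(2D_l))$ and $\Ex'(\bar f-\tau)^+\le2^{-k\tau}$. Substituting $\Phi\ge\mu-(\mu-\Phi)^+$ and $\Phi\le\tau+(\Phi-\tau)^+$ in Eqn.~\ref{eq:palm} proves the two inequalities.
\end{proof}

\subsection{The delay bound}

We now prove Thm.~\ref{thm:alg}. Lemma \ref{lem:leak} requires that heavy packets be inspected first. Lemma \ref{lem:sample} will require that old packets be inspected first. For equal weights there is no conflict, and the reader may wish to follow that case first. In general we split the ages into bands, and look at each band as it was before the younger bands arrived.

\subsubsection*{Parameters}
Let $\delta=\eps/12$ and $\rho=(1-\eps)\gamma$, so that $\lambda=\rho\sigma$. Let $G=\lceil(24/\delta^2)^2\rceil$, $m=\lceil1/\delta\rceil$ and $K=G^m$. For a shift $\nu\in\{0,\dots,m-1\}$, put $A_0=0$ and $A_j=G^{\nu+(j-1)m}$ for $j\ge1$. \emph{Band} $j$ consists of the ages in $(GA_j,A_{j+1}]$. The remaining intervals $(A_j,GA_j]$ are \emph{gaps}. Different shifts have disjoint gaps, so we can fix $\nu$ such that ages in gaps contribute at most $\delta\calQ$ to $\calQ$.

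If all weights are equal, we instead take $K=1$, $A_0=0$ and $A_1=\infty$. There is then one band and no gap.

Let $a_l\ge3$ be the least integer such that
\begin{equation}
\label{eq:threshold}
 \sqrt{\rho\delta a/K}\ \ge\ 8D_l\ln a/\delta^2\qquad\text{for all }a\ge a_l .
\end{equation}
Then $4a_l/\eps\le F_l$ if $C$ is large enough. Also $a_l\ge64D_l^2/\delta^5$, and so
\begin{equation}
\label{eq:small}
 \sum_{a\ge a_l}\frac{2}{\delta a^2}\le1 .
\end{equation}
Put $U=\sum_lw_l\lambda_la_l$. It suffices to show that $\calQ\le4TU/\eps$.

\subsubsection*{Positions}
Fix a slot $t\le T$. The positions are the pairs $e=(l,a)$ with $a_l\le a\le t$ and $a$ in a band. Order them by band, oldest first. Within a band, order them by non-increasing $w_l$, breaking ties by non-increasing age. The positions of any one link thus appear by decreasing age.

Let $X_e$ indicate an arrival at $l$ in slot $t-a+1$, and identify that packet with $e$. Call a position $e$ in band $j$ \emph{marked} if $X_e=1$ and its packet belongs to $Q_{t-A_j}$. Every position holding a packet of $Q_t$ is marked. If $q_t$ denotes the expected total weight of the marked positions, then
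\begin{equation}
\label{eq:marked}
 \sum_{t\le T}q_t\ge(1-\delta)\calQ-TU .
\end{equation}

Let $\xi_e$ be Bernoulli variables with means $\eta_e=\delta^2/(4\ln a)$, independent of each other and of the system. Set $Y_e=1$ if $e$ is marked and $\xi_e=1$, and $Y_e=0$ otherwise. Let $\calG_j$ be the history of the system up to and including the arrivals of slot $t-A_j$; it is trivial if $t\le A_j$. For $e$ in band $j$, let $\calF_e$ be generated by $\calG_{j+1}$ and by $X_{e'},Y_{e'}$ for all earlier positions $e'$. The final $\sigma$-field is generated by $\calG_0$ and all the $Y_e$. These $\sigma$-fields increase along the order. Define
\[
 u_e=\Pro(e\text{ is marked}\mid\calF_e),\qquad\bar u_e=\min\{u_e,(1+\delta)\lambda_l\}.
\]
Then $y_e=\Pro(Y_e=1\mid\calF_e)=\eta_eu_e$ and $\sum_ew_l\,\Ex u_e=q_t$.

\begin{claim}
\label{cl:leak}
$\sum_ew_l\,\Ex\bar u_e\ge(1-\delta)q_t-w\cdot\lambda$.
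\end{claim}

\begin{proof}
The arrivals in band $j$ occur after slot $t-A_{j+1}$. The variables $X_{e'},Y_{e'}$ of older bands are determined by $\calG_{j+1}$ and the $\xi_{e'}$ of those bands. As the algorithm is online, the arrivals in band $j$ are independent of all this information. We may therefore apply Lemma \ref{lem:leak} to each band, with $\theta_e=a^{-2}$. Since $u_e\le\Pro(X_e=1\mid\calF_e)$, we get
\[
 \sum_ew_l\,\Ex(u_e-\bar u_e)\le\frac2\delta\sum_ew_l\Big(2\eta_e\ln a\cdot\Ex u_e+\frac{\lambda_l}{a^2}\Big)\le\delta q_t+w\cdot\lambda,
\]
where the last step uses Eqn.~\ref{eq:small}.
\end{proof}

\subsubsection*{The sample}
Let $\pi_e=D_l/(\delta\rho a)$. Going through the positions in order, let $c_e$ be the smaller of $\pi_e\bar u_e$ and the unspent part of the budget $D_l\sigma_l$. Then $c_e\le\bar c_e:=2D_l\sigma_l/(\delta a)$. By Eqn.~\ref{eq:threshold},
\begin{equation}
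\label{eq:copies}
 \big\lceil\sqrt{\rho\delta a}\,\big\rceil\,c_e\le\frac{2D_l}{\sqrt{\rho\delta a}}\,u_e\le\eta_eu_e=y_e .
\end{equation}
Let $J_t$ be the set given by Lemma \ref{lem:sample}. We write $\val$ for total value at time $t$.

\begin{claim}
\label{cl:value}
$\rho\,\Ex\val(J_t)\ge(1-4\delta)q_t-2w\cdot\lambda$.
\end{claim}

\begin{proof}
Let $V_l=\frac1{D_l}\sum_aa\,c_{(l,a)}$. We first show that
\begin{equation}
\label{eq:budget}
 \sum_a\bar u_{(l,a)}\le(1+2\delta)\rho V_l .
\end{equation}
The positions with $c_e=\pi_e\bar u_e$ contribute at most $\delta\rho V_l$ to the left side. If there are others, let $a^*$ be the largest of their ages. The whole budget is then spent on ages at least $a^*$, so $V_l\ge\sigma_la^*$. These other positions contribute at most $(1+\delta)\lambda_la^*\le(1+\delta)\rho V_l$, which proves Eqn.~\ref{eq:budget}.

Every position up to $e=(l,a)$ has age at least $a/K$. For equal weights this holds because the order is by age. In general it holds because
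\begin{equation}
\label{eq:band}
 \text{every age in band $i$ or in an older band is at least }A_{i+1}/K .
\end{equation}
By Eqn.~\ref{eq:copies}, we may use Eqn.~\ref{eq:lowtail} with $s=e$ and $k=\lceil\sqrt{\rho\delta a/K}\rceil$. The exponential there is at most $a^{-4}$, by Eqn.~\ref{eq:threshold}. Multiplying by $w_la$, summing, and using Eqn.~\ref{eq:small}, we obtain
\[
 \Ex\val(J_t)\ge(1-\delta)\sum_lw_l\,\Ex V_l-w\cdot\sigma .
\]
Now apply Eqn.~\ref{eq:budget} and Claim \ref{cl:leak}, noting that $(1-\delta)^2/(1+2\delta)\ge1-4\delta$.
\end{proof}

Since the marks refer to earlier slots, $J_t$ may contain packets that have already been sent. Their value is small on average over time.

\begin{claim}
\label{cl:stale}
$\rho\sum_{t\le T}\Ex\val(J_t\setminus Q_t)\le\delta\calQ+T\,w\cdot\lambda$.
\end{claim}

\begin{proof}
For equal weights, $J_t\subseteq Q_t$. Otherwise, consider $e=(l,a)$ in band $j$. For $0\le i<j$, let $B_{e,i}\in\calG_i$ be the event that $e$ holds a packet of $Q_{t-A_{i+1}}\setminus Q_{t-A_i}$. If $e\in J_t\setminus Q_t$, then exactly one of these events occurs.

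Let $s$ be the last position that lies in band $i$ or an older band. Then $\calG_i\subseteq\calF_{s+1}$. By Eqns.~\ref{eq:copies} and \ref{eq:band}, we may use Eqn.~\ref{eq:hightail} with
\[
 k=\Big\lceil\sqrt{\rho\delta A_{i+1}/K}\Big\rceil,\qquad\tau=\frac6{D_l}\sqrt{a/A_{i+1}}\ \ge\ \frac6{D_l}.
\]
Eqn.~\ref{eq:threshold} gives $2^{-k\tau}\le a^{-4}$. Further, $Z_e\le\pi_e\xi_e/\eta_e$ and $\xi_e$ is independent of the system, so $\Ex(Z_e\mathbf 1_{B_{e,i}})\le\pi_e\Pro(B_{e,i})$. Therefore
\begin{equation}
\label{eq:stale}
 \rho w_la\,\Pro(\{e\in J_t\}\cap B_{e,i})\le\frac{6w_l}{\delta}\sqrt{\frac{a}{A_{i+1}}}\;\Pro(B_{e,i})+\frac{2w_l\lambda_lD_l}{\delta a^4}.
\end{equation}
As $j\le a$ and $D_l\le a$, the last terms add up to at most $w\cdot\lambda$ in each slot, by Eqn.~\ref{eq:small}.

We charge the other terms to packets. Suppose that $B_{e,i}$ occurs for a packet that was sent with delay $d$ in slot $t-z$. Then $a=d+z$ and $A_i<z\le A_{i+1}\le A_j<a/G$. It follows that $a\le2d$ and $1\le z\le2d/G$, and that $z$ determines both $t$ and $i$. The total charge to this packet is at most
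\[
 \frac{6w_l}\delta\sum_{1\le z\le2d/G}\sqrt{\frac{2d}z}\le\frac{24w_ld}{\delta\sqrt G}\le\delta w_ld .
\]
The expected sum of $w_ld$ over the packets sent by time $T$ is at most $\calQ$.
\end{proof}

The packets of $J_t\cap Q_t$ can be sent together, so $\OPT_t\ge\val(J_t)-\val(J_t\setminus Q_t)$. Thus,
\[
 (1-\eps)\calQ\overset{1}{\ge}\rho\sum_{t\le T}\Ex\OPT_t
 \overset{2}{\ge}(1-4\delta)\sum_{t\le T}q_t-\delta\calQ-3T\,w\cdot\lambda
 \overset{3}{\ge}(1-6\delta)\calQ-2TU ,
\]
where the numbered steps use:
\begin{enumerate}
\item Eqn.~\ref{eq:upper} and $\rho=(1-\eps)\gamma$.
\item Claims \ref{cl:value} and \ref{cl:stale}.
\item Eqn.~\ref{eq:marked} and $a_l\ge3$.
\end{enumerate}
Since $6\delta=\eps/2$ and $\calQ$ is finite, $\calQ\le4TU/\eps$. This completes the proof of Thm.~\ref{thm:alg}. \qed

\section{Extensions and applications}
\label{sec:ext}

\subsection{The delay of individual links}

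\begin{proof}[Proof of Thm.~\ref{thm:char}(a)]
Let $h_l=\lceil4W_l/\eps\rceil$. Let $I_t$ be the set of links $l$ that send, in slot $t$, a packet of age at most $h_l$. A packet that arrives at $l$ by slot $T-h_l$ and is not sent by age $h_l$ contributes at least $h_l$ to $\sum_{t\le T}|Q_t(l)|$. The expected number of such packets is thus at most $(\eps/4+o(1))\lambda_lT$, and
\[
 \frac1T\sum_{t\le T}\Pro(l\in I_t)\ge(1-\eps/4-o(1))\lambda_l .
\]
The set $I_t$ is feasible, and each of its links $l$ had an arrival in the last $h_l$ slots. Hence $\Ex\capa_w(R')\ge(1-\eps/4)\,w\cdot\lambda$ for all $w\ge0$, where $R'$ contains each $l$ independently with probability $1-(1-\lambda_l)^{h_l}$.

Now compare $R'$ with $R(2h\lambda)$. If $\lambda_l\le1/2$, then $e^{-2h_l\lambda_l}\le(1-\lambda_l)^{h_l}$. Otherwise $e^{-2h_l\lambda_l}\le1/h_l\le\eps\lambda_l/2$. The two sets can therefore be coupled so that $l\in R'\setminus R(2h\lambda)$ with probability at most $\eps\lambda_l/2$. This gives $\Ex\capa_w(R(2h\lambda))\ge(1-\eps)\,w\cdot\lambda$. Finally, $2h_l\le(1-\eps)\cdot20W_l/\eps$.
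\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:char}(b)]
Let $\lambda=(1-\eps)\sigma$, and let $\calA$ be exact and deterministic. Take $F_l$ from Thm.~\ref{thm:alg} with $\gamma=1$ and the general value of $K$, so that it does not depend on $w$.

For $w>0$, the links and ages of the packets left by \alg{Oldest}$(w,\calA)$ at the end of each slot form a Markov chain. By Thm.~\ref{thm:alg}, for some $M$ it holds at most $M$ packets at least half of the time in expectation. From any such state it empties within $M$ slots with probability at least $\prod_l(1-\lambda_l)^M>0$. The empty state therefore has a finite mean return time $\mu(w)$. By the renewal-reward theorem, the limits $z^w_l=\lim_T\frac1T\sum_{t\le T}\Ex|Q_t(l)|$ exist. They satisfy $w\cdot z^w\le w\cdot(\lambda F)$.

We claim that some finite convex combination $\sum_ip_iz^{w^i}$ is coordinatewise at most $2\lambda F$. If not, separation gives a non-zero $v\ge0$ with $v\cdot z^w\ge2v\cdot(\lambda F)$ for all $w>0$. Taking $w=v+\zeta\mathbf 1$ with $\zeta>0$, we get
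\[
 2v\cdot(\lambda F)\le v\cdot z^w\le w\cdot z^w\le w\cdot(\lambda F),
\]
which fails for small $\zeta$.

The required algorithm draws a new weight vector whenever the system is empty, choosing $w^i$ with probability proportional to $p_i/\mu(w^i)$. By the renewal-reward theorem again, its vector of mean queue lengths is $\sum_ip_iz^{w^i}$. Hence $W_l\le2F_l$ for every $l$.
\end{proof}

\subsection{Implications for the SINR model}

The \emph{affectance} of $u$ on $v\ne u$ is
\[
 \aff_u(v)=\min\Big\{1,\ \frac{\beta P_u/d(s_u,r_v)^\alpha}{P_v/\ell_v^\alpha-\beta N_0}\Big\},
\]
and $\aff_v(v)=0$. A set is feasible if each of its links receives total affectance less than $1$ from it. We use two known bounds. Both hold in every metric space under the noise assumption of Thm.~\ref{thm:sinr}, with a constant $\kappa=\kappa(\alpha,\beta)\ge1$.
\begin{enumerate}
\item[(S1)] With linear power, $\sum_{u\in S}\aff_u(v)\le\kappa$ for every feasible set $S$ and every link $v$ \cite[Lemma 8 and the remark before Cor.~9]{CISS}.
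\item[(S2)] With length-monotone, sub-linear power, if a collection of links can be split into $\chi$ feasible sets, then at least half of its links receive total affectance at most $\kappa\chi$ from it \cite[Thm.~4]{HMi}.
\end{enumerate}

We also use a standard rounding step. Suppose that $x\in[0,1]^{L'}$ satisfies $\sum_{u\in L'}x_u\aff_u(v)\le1/2$ for all $v\in L'$. Keep the links of $R(x)$ that receive total affectance less than $1$ from $R(x)$. They form a feasible set, and by independence and Markov's inequality,
\begin{equation}
\label{eq:round}
 \Pro(v\text{ is kept})\ge(1-e^{-x_v})/2\ge x_v/4 .
\end{equation}

\begin{proof}[Proof of Thm.~\ref{thm:sinr}]
(a) Let $x\in\Lambda$. By (S1), Eqn.~\ref{eq:round} applies to $x/(2\kappa)$, so $x/(8\kappa)\in\Lambda_4$. Thm.~\ref{thm:char}(b) gives the first statement.

For the second, maximize the given weights over all $x\in[0,1]^L$ with $\sum_ux_u\aff_u(v)\le\kappa$ for every $v$. By (S1), this linear program relaxes weighted capacity. Rounding $x/(2\kappa)$ gives a polynomial-time $\frac1{8\kappa}$-approximation (compare \cite{HMc}), to which we apply Thm.~\ref{thm:alg} with equal weights.

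(b) Let $x\in\Lambda$. Every $L'\subseteq L$ has a subset, carrying at least half of its $x$-mass, whose links $v$ satisfy $\sum_{u\in L'}x_u\aff_u(v)\le\kappa$. When $x$ is the average of $\chi$ feasible sets, this is (S2) applied to $\chi x_l$ copies of each $l\in L'$. The general case follows by continuity.

Remove such a subset $h=\lceil\log_2n\rceil$ times. What remains has mass at most $1$. We obtain classes $L_1,\dots,L_{h+1}$ such that $L_i$ has at most a $2^{1-i}$ fraction of the mass, and $\sum_{u\in L_i}x_u\aff_u(v)\le\kappa$ for $v\in L_i$. Put
\[
 p_i=\frac1{4i^2}+\frac1{2(h+1)},\qquad\sigma=\frac{x}{16\kappa(h+1)},\qquad D_l=\frac4{p_i}\le16i^2\quad(l\in L_i).
\]
Then $\sum_ip_i\le1$ and $D\sigma\le x/(2\kappa)$. Choose class $i$ with probability $p_i$ and round $R(D\sigma)\cap L_i$. By Eqn.~\ref{eq:round}, each link $l$ is selected with probability at least $\sigma_l$, so $\sigma\in\Lambda_D$. By Thm.~\ref{thm:alg}, the average delay at rates $\sigma/2$ is $O(\sum_i2^{-i}i^4\log^2(2i))=O(1)$.

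(c) Split $n=2k$ unit-length links into $k$ pairs of \emph{partners}, and let $b=\beta^{1/\alpha}\ge1$. Any two senders, and any two receivers, are at distance $b$. For $u\ne v$, let $d(s_u,r_v)=b$ if $u$ and $v$ are partners, and $b-\frac12$ otherwise. This is a metric: all distances are at most $b$, and any two sides of a triangle add up to at least $b$. The non-empty feasible sets are the single links and the pairs of partners. Hence $x=\frac1k\mathbf 1\in\Lambda$.

Let $D=4\sqrt k$. For large $k$, the set $R(0.9Dx)$ contains each link with probability at least $1.8/\sqrt k$. It thus contains a pair of partners with probability at least $1-e^{-3}>0.9$. Choosing such a pair uniformly shows that $0.9x\in\Lambda_D$.

Now suppose that the average delay at rates $\gamma x$ is $W$, and fix an integer $h\ge1$. Call a packet \emph{lonely} if no packet arrives at the partner link fewer than $h$ slots before or after it. At most one lonely packet of age at most $h$ is sent in any slot. In the long run, at most a $W/h$ fraction of the packets have delay above $h$, and at most a $2h/k$ fraction are not lonely. The total arrival rate is $2\gamma$, so
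\[
 2\gamma\,(1-W/h-2h/k)\le1 .
\]
Since $\gamma>1/2$, taking $h=\lceil ck\rceil$ for a small constant $c=c(\gamma)$ gives $W=\Omega(k)$.
\end{proof}

\end{document}
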